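# Sharp efficiency bounds for weighted composite quantile regression with nonnegative weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weighted composite quantile regression (WCQR) for linear and partial functional linear models is often computed with nonnegative weights, which keep the objective convex. We determine how much this restriction can cost. Our criterion is the smallest asymptotic variance factor over signed weights divided by the smallest over nonnegative weights, for an error density that is positive and continuous on an interval. If the density is $s$-concave with $-1<s<0$, the ratio is at least $1-s^2$ for every number and placement of quantile levels, and this constant is sharp. Under finite Fisher information, the same bound holds for the best convex M-estimator relative to maximum likelihood, and we find all cases of equality. For bi-$s^*$-concave errors with $s^*\le0$, which may be multimodal, the sharp constant is $2/(2-s^*)^2$. For $q$ equally spaced levels, we find the exact worst case over $s$-concave, unimodal and unrestricted densities; the last is $\sin^2\{\pi/(q+1)\}$.

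**Keywords:** weighted composite quantile regression, partial functional linear regression, convex M-estimation, $s$-concave density, asymptotic relative efficiency

**MSC 2020:** 62J05, 62G20, 62F35

## 1 Introduction

A partial functional linear regression model relates a scalar response to a vector of covariates and a random curve [1]. It is written as

$$Y=\boldsymbol Z^{\mathrm T}\boldsymbol\theta+\int_0^1X(t)\beta(t)\,\mathrm dt+\varepsilon,\tag{1}$$

where $\varepsilon$ is independent of $(\boldsymbol Z,X)$ and has distribution function $F$ and density $f$. Cao and Sun [2] estimated model (1) by combining functional principal components with weighted composite quantile regression (WCQR). Their weights minimize the asymptotic variance of $\hat{\boldsymbol\theta}$ subject to being nonnegative.

This constraint makes the objective convex, and it costs nothing when $f$ is log-concave. However, the method is intended for skewed and heavy-tailed errors, and three of the six laws simulated in [2] are not log-concave. These are $t(3)$, $F(4,6)$ and $\mathrm{LN}(0,1)$. They turn out to share another property: in each case $f^{-1/4}$ is convex. We ask whether such a property limits the efficiency lost to the sign constraint, uniformly in the quantile levels.

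Weighted sums of check losses go back to Koenker [3]. Zou and Yuan [4] studied equal weights, while Jiang et al. [5] and Zhao and Xiao [6] studied optimal ones. Bradic et al. [7] compared nonnegative and signed weights numerically. With 29 levels, they found no visible difference for $t(4)$ errors, but efficiencies of 0.80 and 0.93 for a normal scale mixture. Tu et al. [8] recently developed rank regression with nonmonotone scores, which corresponds to signed weights.

The closest work is that of Feng et al. [9], surveyed in [10]. They showed that the smallest variance factor of a convex M-estimator is $1/i^*(f)$, where the *antitonic information* $i^*(f)$ is obtained from a least concave majorant. It equals the Fisher information $i(f)$ precisely for log-concave $f$. They treated examples, including the Cauchy law, for which $i^*/i\approx0.878$, and a symmetrized Pareto law. They also gave the general bound $i^*(f)\ge4\|f\|_\infty^2$, which does not keep $i^*/i$ away from zero even among log-concave densities. We know of no earlier uniform bound for $i^*/i$ over the $s$-concave or bi-log-concave classes, and of no exact worst-case result for the sign constraint with finitely many levels.

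We make three contributions.

(I) For $s$-concave errors with $-1<s<0$, we prove that nonnegative weights lose at most a fraction $s^2$ of the efficiency, whatever the levels. Under finite Fisher information, we obtain $i^*\ge(1-s^2)i$ with all cases of equality.

(II) We find the sharp constants for bi-$s^*$-concave errors with $s^*\le0$, with and without unimodality. For bi-log-concave errors, both are $1/2$.

(III) For each fixed number of equally spaced levels, we find the exact worst case over $s$-concave, unimodal and unrestricted densities.

Section 2 defines the efficiency criterion, and Section 3 states the assumptions and results. Section 4 applies them to the simulation design of [2], and Section 5 concludes. The proofs are in the Appendix.

## 2 Method and efficiency criterion

Fix levels $\boldsymbol\tau=(\tau_1,\dots,\tau_q)$ with $0=\tau_0<\tau_1<\dots<\tau_q<\tau_{q+1}=1$. Let $\boldsymbol U_i$ contain the first $m$ estimated principal component scores of $X_i$. The WCQR estimator minimizes

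$$\sum_{k=1}^q\omega_k\sum_{i=1}^n\rho_{\tau_k}(Y_i-c_k-\boldsymbol Z_i^{\mathrm T}\boldsymbol\theta-\boldsymbol U_i^{\mathrm T}\boldsymbol\gamma),$$

where $\rho_\tau$ is the check loss. The limiting covariance of $\hat{\boldsymbol\theta}$ given in [2, Theorem 3.1] is $\sigma^2(\boldsymbol\omega)\boldsymbol\Sigma^{-1}$. Here $\boldsymbol\Sigma$ depends only on the covariates, and

$$\sigma^2(\boldsymbol\omega)=\frac{\boldsymbol\omega^{\mathrm T}\boldsymbol\Omega\boldsymbol\omega}{(\boldsymbol\omega^{\mathrm T}\boldsymbol f)^2},\qquad \Omega_{kl}=\min(\tau_k,\tau_l)-\tau_k\tau_l,\qquad f_k=f\{F^{-1}(\tau_k)\}.\tag{2}$$

The same factor arises in linear regression, where a one-step estimator attains it for signed weights as well [7]. We study

$$e(f,\boldsymbol\tau)=\frac{\min_{\boldsymbol\omega\in\mathbb R^q}\sigma^2(\boldsymbol\omega)}{\min_{\boldsymbol\omega\ge0}\sigma^2(\boldsymbol\omega)}\in(0,1],$$

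both minima being subject to $\boldsymbol\omega^{\mathrm T}\boldsymbol f=1$. Our results concern the factor (2) itself. They apply whenever it is the limiting variance factor, and their proofs use no limit theorem for an estimator.

The criterion has a version with a continuum of levels. Let $J(u)=f\{F^{-1}(u)\}$ for $0<u<1$, put $J(0)=J(1)=0$, and let $\hat J$ be the least concave majorant of $J$. When the Fisher information is finite,

$$i(f)=\int_0^1J'(u)^2\,\mathrm du,\qquad i^*(f)=\int_0^1\hat J'(u)^2\,\mathrm du,\qquad e^*(f)=\frac{i^*(f)}{i(f)}.$$

By [9, Theorem 2], $e^*(f)$ is the efficiency of the best convex M-estimator relative to maximum likelihood. Lemma A.1 shows that it is also the limit of $e(f,\boldsymbol\tau)$ as the mesh of the levels tends to zero.

## 3 Assumptions and main results

Assumption A1 is imposed throughout. The others are used only where stated.

**(A1)** The density $f$ is positive and continuous on an open interval $S$ and vanishes outside $S$.

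**(A2)** For a given $s\in(-1,0)$, $f$ is $s$-concave, that is, $f^s$ is convex on $S$.

**(A3)** For a given $\kappa\ge1$, $f$ is locally absolutely continuous on $S$, and $-\kappa f^2/(1-F)\le f'\le\kappa f^2/F$ almost everywhere on $S$.

**(A4)** The density $f$ is unimodal on $S$; it may be monotone.

**(A5)** The density $f$ is absolutely continuous on $\mathbb R$, and $i(f)=\int_Sf'^2/f<\infty$.

**Remark 1.** Assumption A2 is Borell's extension of log-concavity [11]. It covers all log-concave laws, and it covers $t(\nu)$ with $s=-1/(\nu+1)$. Assumption A3 is the bi-$s^*$-concavity of Laha et al. [12, Theorem 3], with $s^*=1-\kappa$. It allows several modes, and for $\kappa=1$ it is the bi-log-concavity of Dümbgen et al. [13]. We impose no moment condition on $\varepsilon$.

**Theorem 3.1.** *Suppose that Assumptions A1 and A2 hold.*

(i) *For every $q$ and every $\boldsymbol\tau$,*
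$$e(f,\boldsymbol\tau)\ge1-s^2.$$
*No larger constant is valid for all such $f$ and $\boldsymbol\tau$.*

(ii) *If A5 also holds, then $e^*(f)\ge1-s^2$. Equality holds if and only if*
$$f(x)\propto\{1+B_1(x_1-x)_++B_2(x-x_2)_+\}^{1/s},\qquad x\in\mathbb R,\tag{3}$$
*for some $B_1,B_2>0$ and $x_1\le x_2$.*

(iii) *Under A5, let $\psi=-f'/f$ and let $x_0$ be a mode. Define $\psi^{\#}(x)$ as the essential supremum of $\psi$ on $(x_0,x)$ if $x>x_0$, and as its essential infimum on $(x,x_0)$ if $x<x_0$. Then $\psi^{\#}$ is nondecreasing, and*
$$E\{\psi(\varepsilon)-(1+s)\psi^{\#}(\varepsilon)\}^2\le s^2\,i(f).$$

**Remark 2.** Part (iii) gives an explicit convex loss that meets the bound. One follows the likelihood score outward from the mode, prevents it from redescending, and centers it. For Student errors, this clips the score at its peak, much as in Huber's loss. The extremal densities (3) have Pareto tails and possibly a flat top. They include the symmetrized Pareto example of [9]; the new assertion is that no $s$-concave density is worse.

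**Theorem 3.2.** *Fix $\kappa\ge1$, and let $q$ and $\boldsymbol\tau$ vary freely.*

(i) *Over densities satisfying A1 and A3, $\ \inf_{f,\boldsymbol\tau}e(f,\boldsymbol\tau)=2/(1+\kappa)^2$.*

(ii) *Over densities satisfying A1, A3 and A4, $\ \inf_{f,\boldsymbol\tau}e(f,\boldsymbol\tau)=1/(2\kappa)$.*

*In each class, the infimum of $e^*(f)$ over the members satisfying A5 has the same value.*

**Remark 3.** Assumption A2 implies A4, and it implies A3 with $\kappa=1/(1+s)$ [12, Proposition 1]. These two consequences alone guarantee only an efficiency of $(1+s)/2$. The second-order loss in Theorem 3.1 therefore depends on the shape of the density and does not follow from the corresponding condition on $F$.

We next fix the equally spaced levels used in [2]. For $\kappa>1$ and integers $\ell\ge1$, put

$$R_\kappa(\ell)=\ell^{1-2\kappa}\sum_{k=1}^{\ell}\{k^\kappa-(k-1)^\kappa\}^2.$$

**Theorem 3.3.** *Let $q\ge1$, $N=q+1$ and $\tau_k=k/N$.*

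(i) *Over densities satisfying A1 and A2, with $\kappa=1/(1+s)$,*
$$\min_fe(f,\boldsymbol\tau)=\min_{a,b}\frac{a+b}{bR_\kappa(a)+aR_\kappa(b)},\tag{4}$$
*where $a,b$ range over positive integers with $a+b\le N$.*

(ii) *Over densities satisfying A1 and A4, $\ \inf_fe(f,\boldsymbol\tau)=N/(2\lfloor N^2/4\rfloor)$.*

(iii) *Over densities satisfying A1, $\ \inf_fe(f,\boldsymbol\tau)=\sin^2(\pi/N)$.*

**Remark 4.** There are thus three regimes as $q$ grows. The worst-case efficiency stays at least $1-s^2$ under A2, behaves like $2/q$ under unimodality, and behaves like $\pi^2/q^2$ without a shape constraint.

## 4 Application to the simulation design

The simulations in [2] use nine equally spaced levels and six error laws. The normal, exponential and Weibull laws there are log-concave, so $J$ is concave and $e(f,\boldsymbol\tau)=1$ by Lemma A.1. The other three satisfy A2 with $s=-1/4$:

1. For $t(3)$, $f^{-1/4}\propto(3+x^2)^{1/2}$, which is convex.
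2. For $F(4,6)$, $f^{-1/4}\propto(3+2x)^{5/4}x^{-1/4}$. This is convex because $(y,x)\mapsto x(y/x)^{5/4}$ is convex on $(0,\infty)^2$.
3. For $\mathrm{LN}(0,1)$, the function $W=f^{-1/4}$ satisfies $W''=W(\log x-1)^2/(16x^2)\ge0$.

For $N=10$ and $\kappa=4/3$, the minimum in (4) occurs at $a=b=5$ and equals $1/R_{4/3}(5)=0.9427\ldots$. Thus the optimal nonnegative weights retain more than 94% of the efficiency of signed weights for all six laws. With any other levels, they retain at least $15/16$. Table 1 compares the classes.

**Table 1:** Worst-case efficiency of nonnegative weights relative to signed weights

| Error class | Nine equally spaced levels | All choices of levels |
|---|---|---|
| Log-concave | $1$ | $1$ |
| $(-1/4)$-concave | $0.9427\ldots$ | $15/16$ |
| $(-1/2)$-concave | $25/33$ | $3/4$ |
| Unimodal | $1/5$ | $0$ |
| A1 only | $0.0954\ldots$ | $0$ |

## 5 Conclusion

We have determined the worst-case cost of the sign constraint in WCQR over several standard classes of error laws. For $s$-concave errors with $-1<s<0$, convexity costs at most a fraction $s^2$ of the efficiency. Unimodality alone gives no guarantee that is uniform in the levels.

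These results concern first-order variance at the population-optimal weights. They do not address the finite-sample effect of estimating the weights, or the risk of the estimated slope function in model (1).

## Appendix

### A Preliminaries

Under A1, $J$ is positive and continuous on $(0,1)$. Conversely, every such $J$ arises from a density satisfying A1, through $F^{-1}(u)=\int_{1/2}^u\mathrm dt/J(t)$. We may therefore specify densities by $J$. By linear interpolation, every positive vector $\boldsymbol f$ occurs, and every positive unimodal vector occurs for a unimodal density.

Put $r=1+s$. The identities $f'/f=J'\circ F$ and $(f^s)'=(s/r)(J^r)'\circ F$ translate the assumptions as follows.

- A2 holds if and only if $J^r$ is concave; see also [14].
- A3 holds if and only if $J$ is locally absolutely continuous and
$$-\frac{\kappa}{1-u}\le\frac{J'(u)}{J(u)}\le\frac\kappa u\quad\text{a.e.}\tag{A.1}$$
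- A5 holds if and only if $J$, with its zero end values, is absolutely continuous on $[0,1]$ and $J'\in L^2(0,1)$.

Write $\|\cdot\|$ for the norm of $L^2(0,1)$, and $\Pi$ for the projection onto its closed convex cone of nonincreasing functions. We use the standard fact that $\Pi g$ is the derivative of the least concave majorant of $u\mapsto\int_0^ug$; see [9, Section 2.1]. In particular, under A5,

$$i^*(f)=\|\Pi J'\|^2,\qquad i(f)-i^*(f)=\|J'-\Pi J'\|^2.\tag{A.2}$$

Extend each $\boldsymbol x\in\mathbb R^q$ by $x_0=x_{q+1}=0$, and put

$$\mathcal E(\boldsymbol x)=\sum_{k=1}^{q+1}\frac{(x_k-x_{k-1})^2}{\tau_k-\tau_{k-1}}.$$

Let $\hat{\boldsymbol f}$ contain the values at the levels of the least concave majorant of the points $(\tau_k,f_k)$, $0\le k\le q+1$. Part (i) below is the finite-level form of [9, Theorem 2].

**Lemma A.1.** *Suppose that A1 holds.*

(i) *$e(f,\boldsymbol\tau)=\mathcal E(\hat{\boldsymbol f})/\mathcal E(\boldsymbol f)$. Moreover, $\mathcal E(\hat{\boldsymbol f})\le\mathcal E(\boldsymbol z)$ whenever $\boldsymbol z\ge\boldsymbol f$.*

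(ii) *Under A5, $\mathcal E(\boldsymbol f)\to i(f)$ and $\mathcal E(\hat{\boldsymbol f})\to i^*(f)$ as $\max_k(\tau_k-\tau_{k-1})\to0$.*

(iii) *If $\tilde J$ is Lipschitz, convex on each $[\tau_{k-1},\tau_k]$, and $\tilde J(\tau_k)=f_k$ for $0\le k\le q+1$, then $e(f,\boldsymbol\tau)\ge\|\Pi\tilde J'\|^2/\|\tilde J'\|^2$.*

**Proof.** The function $\sum_k\omega_k\{\min(u,\tau_k)-u\tau_k\}$ is piecewise linear and vanishes at 0 and 1. Its slope drops by $\omega_k$ at $\tau_k$. Thus $\boldsymbol\Omega^{-1}\boldsymbol x$ lists the drops in slope of the linear interpolant of $\boldsymbol x$, and summation by parts gives $\boldsymbol x^{\mathrm T}\boldsymbol\Omega^{-1}\boldsymbol x=\mathcal E(\boldsymbol x)$.

By the Cauchy–Schwarz inequality, the unconstrained minimum of $\sigma^2$ is $1/\mathcal E(\boldsymbol f)$. For $\boldsymbol\omega\ge0$ and $\boldsymbol z\ge\boldsymbol f$,

$$(\boldsymbol\omega^{\mathrm T}\boldsymbol f)^2\le(\boldsymbol\omega^{\mathrm T}\boldsymbol z)^2\le(\boldsymbol\omega^{\mathrm T}\boldsymbol\Omega\boldsymbol\omega)\,\mathcal E(\boldsymbol z).$$

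Both are equalities for $\boldsymbol z=\hat{\boldsymbol f}$ and $\boldsymbol\omega=\boldsymbol\Omega^{-1}\hat{\boldsymbol f}$, since this $\boldsymbol\omega$ is nonnegative and vanishes where $\hat f_k>f_k$. This proves (i).

Let $g_{\boldsymbol\tau}$ be the slope of the linear interpolant of $\boldsymbol f$. Then $\mathcal E(\boldsymbol f)=\|g_{\boldsymbol\tau}\|^2$ and $\mathcal E(\hat{\boldsymbol f})=\|\Pi g_{\boldsymbol\tau}\|^2$. Under A5, $g_{\boldsymbol\tau}$ consists of the cell averages of $J'$, so it converges to $J'$ in $L^2$. Continuity of $\Pi$ gives (ii).

Finally, $\tilde J$ lies below the linear interpolant and agrees with it at the levels, so the two have the same least concave majorant. Also, $\mathcal E(\boldsymbol f)\le\|\tilde J'\|^2$ by Jensen's inequality. This proves (iii). □

### B Proof of Theorem 3.1

Put $\kappa=1/r>1$ and $h=J^r$, so that $h$ is concave and $J=h^\kappa$. Steps 1–4 assume A5. The auxiliary function in Step 2 is in the spirit of Burkholder's method for maximal inequalities.

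**Step 1: the running maximum.** Let $[u_1,u_2]\subset(0,1)$ be the set of maximizers of $J$. On $(0,u_1]$, let

$$g=\kappa J^{1-r}h'_-$$

be the left derivative of $J$. It is positive on $(0,u_1)$, left-continuous and upper semicontinuous. Define

$$M(u)=\max_{u\le t\le u_1}g(t),\qquad O=\{u\in(0,u_1):g(u)<M(u)\}.$$

If $u\in O$, the maximum is attained at some $t>u$, and $g<M(u)$ near $u$. Hence $O$ is open, and $M$ equals a constant $\mu>0$ on each component $(a,b)$ of $O$.

For $u\in(a,b)$, the maximizer $t$ satisfies $g(t)=M(t)$, so $t\ge b$. Therefore $\mu=g(t)\le M(b)\le\mu$. Since $b\notin O$, we obtain

$$g(b-)=g(b)=\mu.\tag{A.3}$$

**Step 2: an inequality on each component.** Put

$$\Psi=rM^2-2Mg+(2-r)g^2,$$

which vanishes off $O$. On a component $(a,b)$, define

$$H(t)=\frac{(\mu-t)^2}{t},\qquad K(u)=J(u)H\{g(u)\}.$$

The function $g$ has locally bounded variation. Because $h'_-$ is nonincreasing, the singular part of $\mathrm dg$, including its jumps, is nonpositive, and $g'\le(1-r)g^2/J$ almost everywhere.

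On the range of $g$ we have $H'(t)=1-\mu^2/t^2\le0$. The singular part of $\mathrm dK$ is therefore nonnegative, and almost everywhere

$$K'=gH(g)+JH'(g)g'\ge(\mu-g)^2+(1-r)(g^2-\mu^2)=\Psi.$$

By (A.3), $K(b-)=0$. Consequently,

$$\int_{a'}^b\Psi\le-K(a')\le0\qquad(a<a'<b).$$

For $\delta>0$, $\Psi$ is bounded on $[\delta,u_1]$. Summing over the components of $O\cap(\delta,u_1)$ gives

$$r\int_\delta^{u_1}M^2+(2-r)\int_\delta^{u_1}g^2\le2\int_\delta^{u_1}Mg.$$

The Cauchy–Schwarz inequality now bounds $\int_\delta^{u_1}M^2$ by $4\|J'\|^2/r^2$. Thus $M$ is square integrable, and we may let $\delta\downarrow0$.

**Step 3: the efficiency bound.** Put $M=0$ on $(u_1,u_2)$, and $M(u)=\min_{u_2\le t\le u}J'_+(t)$ for $u>u_2$. Then $M$ is nonincreasing on $(0,1)$. Apply Steps 1 and 2 to $J(1-u)$ as well, and add the two inequalities:

$$r\|M\|^2+(2-r)\|J'\|^2\le2\langle M,J'\rangle.$$

It follows that

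$$\|J'-rM\|^2\le\{1-r(2-r)\}\|J'\|^2=s^2\|J'\|^2.\tag{A.4}$$

Since $\psi=-J'\circ F$ and $\psi^{\#}=-M\circ F$ almost everywhere, this proves (iii). Since $rM$ belongs to the cone, (A.2) and (A.4) give $e^*(f)\ge1-s^2$.

**Step 4: equality.** Suppose that $e^*(f)=1-s^2$. By (A.4) and uniqueness of the projection, $rM=\hat J'$ almost everywhere. As $\hat J$ and $J$ agree at 0 and $u_1$,

$$\int_0^{u_1}(g-rM)=0.\tag{A.5}$$

On $(0,u_1)\setminus O$, the integrand is $(1-r)g>0$. On a component $(a,b)$, concavity of $h$ gives

$$r\mu(b-a)=h(b)^{\kappa-1}h'_-(b)(b-a)\le h(b)^{\kappa-1}\{h(b)-h(a)\}\le J(b)-J(a).$$

So each component contributes a nonnegative amount to (A.5). The contribution is zero only if $h$ is affine on $(a,b)$ and $h(a)=0$. Hence $O=(0,u_1)$, and $h$ is linear there.

The same holds on $(u_2,1)$, so the graph of $h$ is a trapezoid or a triangle. By the identity $(f^s)'=(s/r)h'\circ F$, this is equivalent to (3).

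Conversely, suppose that $h$ has this form. Then $\hat J$ is linear on $[0,u_1]$, and

$$\int_0^{u_1}J'^2=\frac{\kappa^2}{2\kappa-1}\frac{J(u_1)^2}{u_1}=\frac1{1-s^2}\int_0^{u_1}\hat J'^2.$$

The same calculation on $[u_2,1]$ completes the proof of (ii).

**Step 5: finitely many levels.** Now drop A5. Let $\tilde h$ be the linear interpolant of $(\tau_k,f_k^r)$, $0\le k\le q+1$. It is concave. Thus $\tilde J=\tilde h^\kappa$ defines a density satisfying A1, A2 and A5, and it meets the conditions of Lemma A.1(iii). Part (ii) gives $e(f,\boldsymbol\tau)\ge1-s^2$. Sharpness follows by applying Lemma A.1(ii) to (3). □

### C Proof of Theorem 3.2

**Reduction.** On $[\tau_{k-1},\tau_k]$, define

$$\tilde J(u)=\max\left\{f_k\Big(\frac u{\tau_k}\Big)^\kappa,\ f_{k-1}\Big(\frac{1-u}{1-\tau_{k-1}}\Big)^\kappa\right\}.$$

Under A4, include $\min(f_{k-1},f_k)$ as a third term in the maximum.

By (A.1), $J/u^\kappa$ is nonincreasing and $J/(1-u)^\kappa$ is nondecreasing, so $\tilde J(\tau_k)=f_k$. The function $\tilde J$ is Lipschitz, is convex on each cell, and satisfies (A.1). Under A4, it is monotone on each cell and hence unimodal.

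By Lemma A.1(iii), it suffices to prove the lower bounds for $\|\hat J'\|^2/\|J'\|^2$ when $J$ is Lipschitz and vanishes at 0 and 1. In that case $\hat J$ is also Lipschitz, and the boundary terms at 0 and 1 below vanish. Lemma A.1(ii) then extends the bounds to $e^*(f)$ for all $f$ in the class that satisfy A5.

**Lower bound in (i).** Put $v=u(1-u)$. From (A.1),

$$J'^2\le\kappa JJ'\Big(\frac1u-\frac1{1-u}\Big)+\frac{\kappa^2J^2}{v}.$$

Integrating by parts and using $0\le J\le\hat J$, we get

$$\|J'\|^2\le\int_0^1PJ^2\le\int_0^1P\hat J^2,\qquad P=\frac\kappa{2v^2}+\frac{\kappa(\kappa-1)}v.$$

We bound the last integral by the classical ground-state argument for Hardy inequalities. Take $\alpha=\kappa/(1+\kappa)$, $\phi=v^\alpha$ and $w=\phi'/\phi$. Then

$$-(w'+w^2)=\frac{\alpha(1-\alpha)}{v^2}+\frac{2\alpha(2\alpha-1)}v=\frac{2P}{(1+\kappa)^2}.$$

Therefore

$$0\le\|\hat J'-w\hat J\|^2=\|\hat J'\|^2-\frac2{(1+\kappa)^2}\int_0^1P\hat J^2,\tag{A.6}$$

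which gives the lower bound.

**Lower bound in (ii).** Let $u_1$ maximize $J$. On $(0,u_1)$ we have $0\le J'\le\kappa J/u$, so

$$\int_0^{u_1}J'^2\le\kappa\int_0^{u_1}\frac{JJ'}u\le\frac\kappa2\left\{\frac{\hat J(u_1)^2}{u_1}+\int_0^{u_1}\frac{\hat J^2}{u^2}\right\}.$$

On the other hand,

$$0\le\int_0^{u_1}\Big(\hat J'-\frac{\hat J}{2u}\Big)^2=\int_0^{u_1}\hat J'^2-\frac{\hat J(u_1)^2}{2u_1}-\frac14\int_0^{u_1}\frac{\hat J^2}{u^2}.$$

Hence $\int_0^{u_1}J'^2\le2\kappa\int_0^{u_1}\hat J'^2$. Adding the reflected inequality on $(u_1,1)$ gives the bound.

**Sharpness.** Let $\phi=v^\alpha$ with $1/2<\alpha<1$, and let $w=\phi'/\phi$. For (i), put $w_+=\kappa/u$ and $w_-=-\kappa/(1-u)$. For (ii), replace $w_-$ by zero on $(0,1/2)$ and $w_+$ by zero on $(1/2,1)$. In both cases, $w_-\le w\le w_+$.

Divide $D=[\delta,1-\delta]$ into $2n$ equal cells. Let $J_n=\phi$ outside $D$ and at the cell endpoints. Within each cell, let $J_n'/J_n$ equal first $w_-$ and then $w_+$. The intermediate value theorem supplies a switching point that makes $J_n$ continuous.

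The resulting density satisfies A1, A3 and A5, and also A4 in case (ii). Since $J_n\le\phi$, Lemma A.1(i) and (ii) give $\|\Pi J_n'\|\le\|\phi'\|$.

On $D$, the derivatives $J_n'$ are uniformly bounded and $J_n\to\phi$ uniformly. Hence $J_nJ_n'\to\phi\phi'$ weakly in $L^2(D)$, and

$$\int_DJ_n'^2=\int_D\{(w_++w_-)J_nJ_n'-w_+w_-J_n^2\}\longrightarrow\int_D\{(w_++w_-)\phi\phi'-w_+w_-\phi^2\}.$$

Now let $\delta\downarrow0$.

For (i) with $\kappa>1$, choose $\alpha=\kappa/(1+\kappa)$. The limit is $\int P\phi^2$. The identity in (A.6) also holds with $\phi$ in place of $\hat J$, since $\phi^2/v$ vanishes at both endpoints. It shows that the limit equals $(1+\kappa)^2\|\phi'\|^2/2$.

For (ii), use $0\le\phi'\le\alpha\phi/u$ on $(0,1/2)$. The limit is

$$2\kappa\int_0^{1/2}\frac{\phi\phi'}u\ge\frac\kappa\alpha\|\phi'\|^2.$$

Letting $\alpha\downarrow1/2$ shows that $1/(2\kappa)$ is sharp. This also settles (i) for $\kappa=1$. Finally, Lemma A.1(ii) transfers sharpness from $e^*(f)$ to $e(f,\boldsymbol\tau)$. □

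### D Proof of Theorem 3.3

For a finite sequence, write $Q(\boldsymbol x)=\sum_k(x_k-x_{k-1})^2$. By Lemma A.1, $e(f,\boldsymbol\tau)=Q(\hat{\boldsymbol f})/Q(\boldsymbol f)$. In the next two lemmas, $r=1/\kappa\in(0,1)$ and $R=R_\kappa$.

**Lemma A.2.** *The sequence $R(\ell)$ is nondecreasing. If $x_k=(k+c)^\kappa$ for $0\le k\le\ell$, with $c\ge0$, then*
$$Q(\boldsymbol x)\le R(\ell)\frac{(x_\ell-x_0)^2}{\ell}.\tag{A.7}$$

**Proof.** For a positive function $p$ on an interval or a finite set of integers, let $V(p)=Ep^2/(Ep)^2$ under the uniform distribution. We use a standard comparison [15]: if $p_1,p_2$ are nondecreasing and $p_2/p_1$ is nonincreasing, then $V(p_2)\le V(p_1)$. To see this, normalize both means to one. Then $p_1-p_2$ has mean zero and changes sign at most once, from negative to positive. Since $p_1+p_2$ is nondecreasing, $E(p_1^2-p_2^2)\ge0$.

The function $d(t)=t^\kappa-(t-1)^\kappa$ is increasing on $[1,\infty)$. It is log-concave there, being the convolution of the log-concave functions $\kappa t_+^{\kappa-1}$ and $1_{[0,1]}$. Hence $d(k+c)/d(k)$ is nonincreasing in $k$. The comparison on $\{1,\dots,\ell\}$ gives (A.7).

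Next let $p_k(t)=(k-1+t)^{\kappa-1}$ on $(0,1)$. The comparison shows that $1/V(p_k)$ is nondecreasing in $k$. Moreover,

$$R(\ell)=\frac{\kappa^2}{2\kappa-1}\sum_{k=1}^\ell\frac{k^{2\kappa-1}-(k-1)^{2\kappa-1}}{\ell^{2\kappa-1}}\,\frac1{V(p_k)}.$$

The sum is a running weighted average of a nondecreasing sequence, so $R$ is nondecreasing. □

**Lemma A.3.** *Inequality (A.7) holds for every nonnegative sequence such that $x_0\le x_\ell$, the sequence $(x_k^r)$ is concave, and $x_k\le x_0+k(x_\ell-x_0)/\ell$ for all $k$.*

**Proof.** We use induction on $\ell$. The case $\ell=1$ is immediate. If $x_0=x_\ell$, the sequence is constant. Otherwise, fix the endpoints and choose a maximizer of $Q$ over the compact set of admissible sequences. Its interior entries are positive.

Suppose first that it touches the chord at an interior index $j$. Both subsequences are admissible, with the same chord slope $\lambda$. Induction and Lemma A.2 give

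$$Q(\boldsymbol x)\le\lambda^2\{jR(j)+(\ell-j)R(\ell-j)\}\le\lambda^2\ell R(\ell),$$

which is (A.7).

Suppose instead that all interior entries lie strictly below the chord. We claim that $(x_k^r)$ is affine. If not, it has a strict corner at an interior index $j$. Let $j_-<j<j_+$ be the adjacent corners or endpoints. Vary $z=x_j$, keeping $(x_k^r)$ affine on $[j_-,j]$ and $[j,j_+]$, and keeping all entries outside $(j_-,j_+)$ fixed. Small changes of either sign are admissible.

For $j_-<k<j_+$ with $k\ne j$, we have $x_k(z)=(\eta_kz^r+c_k)^{1/r}$ with $\eta_k>0$ and $c_k\ge0$. This function is concave in $z$. At the same indices, $2x_k-x_{k-1}-x_{k+1}\le0$, because $t\mapsto t^\kappa$ is convex. With dots denoting derivatives in $z$,

$$\frac12\frac{\mathrm d^2Q}{\mathrm dz^2}=Q(\dot{\boldsymbol x})+\sum_{j_-<k<j_+,\,k\ne j}\ddot x_k(2x_k-x_{k-1}-x_{k+1})>0.$$

This contradicts maximality. Thus $x_k$ is proportional to $(k+c)^\kappa$ for some $c\ge0$, and Lemma A.2 applies. □

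**Proof of (i) and (ii).** In case (ii), put $R(\ell)=\ell$. Then (A.7) holds for every monotone sequence, so the two cases can be treated together. Define

$$\Lambda=\max_{a,b\ge1,\ a+b\le N}\frac{bR(a)+aR(b)}{a+b},\qquad G(\ell)=\frac{R(\ell)-\Lambda}{\ell}.$$

Then $G(a)+G(b)\le0$ whenever $a+b\le N$.

Rescale $\boldsymbol f$ so that its maximum is $f_j=1$. The indices at which $f_k=\hat f_k$ divide $[0,j]$ into blocks. Denote their lengths by $\ell_t$ and the rises of $\boldsymbol f$ over them by $y_t\ge0$, so that $\sum\ell_t=j$ and $\sum y_t=1$.

On each block, $\hat{\boldsymbol f}$ is the chord and (A.7) applies. The contribution of $[0,j]$ to $Q(\boldsymbol f)-\Lambda Q(\hat{\boldsymbol f})$ is therefore at most $\sum_ty_t^2G(\ell_t)$. We claim that

$$\sum_ty_t^2G(\ell_t)\le\max_{1\le a\le j}G(a).$$

If the maximum is nonnegative, this follows from $\sum y_t^2\le1$. If it is negative, then $R(j)<\Lambda$. Monotonicity of $R$ and the Cauchy–Schwarz inequality give

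$$\sum_ty_t^2G(\ell_t)\le\{R(j)-\Lambda\}\sum_t\frac{y_t^2}{\ell_t}\le G(j).$$

Applying the same argument on $[j,N]$, we obtain

$$Q(\boldsymbol f)-\Lambda Q(\hat{\boldsymbol f})\le\max_{a\le j}G(a)+\max_{b\le N-j}G(b)\le0.$$

Hence $e(f,\boldsymbol\tau)\ge1/\Lambda$.

In case (i), equality holds for $J(u)=\min\{Nu/a,\,1,\,N(1-u)/b\}^\kappa$, where $(a,b)$ attains $\Lambda$.

In case (ii), $\Lambda=\max2ab/(a+b)=2\lfloor N^2/4\rfloor/N$. The bound is approached by taking $f_{\lfloor N/2\rfloor}=1$ and all other interior entries equal to $\delta\downarrow0$. □

**Proof of (iii).** Put $\varrho=\cos(\pi/N)$. With zero end values, $Q(\boldsymbol x)=\boldsymbol x^{\mathrm T}\boldsymbol T\boldsymbol x$, where $\boldsymbol T$ is tridiagonal with diagonal entries 2 and adjacent entries $-1$. Its extreme eigenvalues are $2(1\pm\varrho)$.

Wielandt's inequality [16] states that, for orthogonal $\boldsymbol x$ and $\boldsymbol y$,

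$$|\boldsymbol x^{\mathrm T}\boldsymbol T\boldsymbol y|\le\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}\sqrt{Q(\boldsymbol x)Q(\boldsymbol y)}=\varrho\sqrt{Q(\boldsymbol x)Q(\boldsymbol y)}.$$

The convex function $Q$ attains its maximum over the box $\{0\le\boldsymbol x\le\hat{\boldsymbol f}\}$ at a vertex $\boldsymbol x$. For this vertex, $\boldsymbol y=\hat{\boldsymbol f}-\boldsymbol x$ is orthogonal to $\boldsymbol x$. Hence

$$Q(\hat{\boldsymbol f})\ge Q(\boldsymbol x)-2\varrho\sqrt{Q(\boldsymbol x)Q(\boldsymbol y)}+Q(\boldsymbol y)\ge(1-\varrho^2)Q(\boldsymbol x)\ge(1-\varrho^2)Q(\boldsymbol f).$$

For sharpness, let $\boldsymbol x$ and $\boldsymbol y$ be the parts of $(\sin(\pi k/N))_{k=1}^q$ supported on the odd and even indices, respectively. Then $\boldsymbol T\boldsymbol x=2\boldsymbol x-2\varrho\boldsymbol y$ and $\boldsymbol T\boldsymbol y=2\boldsymbol y-2\varrho\boldsymbol x$. The vector $\boldsymbol z=\boldsymbol x+\varrho\boldsymbol y\ge\boldsymbol x$ satisfies $\boldsymbol T\boldsymbol z=2(1-\varrho^2)\boldsymbol x$, so $Q(\boldsymbol z)=(1-\varrho^2)Q(\boldsymbol x)$.

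For a density with $\boldsymbol f=\boldsymbol x+\delta\boldsymbol 1$, Lemma A.1(i) gives

$$e(f,\boldsymbol\tau)\le\frac{Q(\boldsymbol z+\delta\boldsymbol 1)}{Q(\boldsymbol x+\delta\boldsymbol 1)}\longrightarrow\sin^2\frac\pi N\qquad(\delta\downarrow0).$$

This proves (iii). □
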